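# Degree thresholds for justified envy in 3D hedonic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitioning $3n$ agents with additively separable preferences into triples so that no agent has justified envy. We ask how this problem depends on the maximum degree $\Delta$ of the graph that joins two agents when either has a non-zero valuation for the other, and we find two thresholds.

The first is at $\sqrt n$. If $\Delta<\sqrt n$ then a justified envy-free partition always exists, whereas deciding existence is NP-complete for $\Delta\le 7\sqrt n$. The second is at $\sqrt{n\log n}$. For large $n$, once $\Delta/\sqrt n$ exceeds an absolute constant, the worst-case number of agents who must have justified envy is $n^{1-\Theta(n/\Delta^2)}$, up to constant factors. This number is $o(n)$ exactly when $\Delta=o(\sqrt{n\log n})$. The same holds for the number of agents who must be justifiably envied, and for the number who must be deleted to remove all justified envy. The positive results allow arbitrary valuations, and the negative results hold for bounded symmetric valuations.

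For coalitions of any fixed size $k\ge3$ and arbitrary valuations, we show that the existence threshold has order $n^{(k-2)/(k-1)}$.

## 1 Introduction

### 1.1 Background and motivation

This paper concerns fair ways of dividing agents into teams of three, where each agent scores a team by adding up its valuations of its two partners. An agent has *justified envy* if it wants another agent's place and both of that agent's partners would welcome the replacement.

McKay, Cseh and Manlove [11] studied this notion together with envy and weakly justified envy. For the latter two they located the boundary of tractability in terms of the degree of the valuation graph. With binary symmetric preferences, existence can be decided in polynomial time at maximum degree $2$ and is NP-complete at maximum degree $3$. For justified envy, they instead classified instances by the valuations permitted. In both of their hardness reductions for justified envy, all but a constant number of the agents form a clique.

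In a large population, most people know few of the others. We therefore ask: *how many acquaintances must agents be allowed before justified envy can become unavoidable, and how much of it is then unavoidable?*

The required degree turns out to grow with the population. Moreover, the degree at which some justified envy can be forced is asymptotically smaller than the degree at which it can be forced on a constant fraction of the agents.

### 1.2 Preliminaries

An additively separable hedonic game, or simply a *game*, is a set $N$ of agents with an integer valuation $v_\alpha(\beta)$ for each ordered pair of distinct agents. It is *symmetric* if $v_\alpha(\beta)=v_\beta(\alpha)$ for every pair.

Coalitions have a fixed size $k\ge3$, and $|N|=kn$. A *partition* divides $N$ into $n$ coalitions, which are called *triples* when $k=3$. An agent's *utility* is the sum of its valuations of the other members of its coalition.

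Suppose $\beta$ belongs to a coalition $T$ and $\alpha\notin T$. We call the members of $T\setminus\{\beta\}$ the *hosts*. Agent $\alpha$ has *justified envy* (*j-envy*) for $\beta$ if both of the following hold:

- the sum of $\alpha$'s valuations of the hosts exceeds its current utility;
- $v_\gamma(\alpha)>v_\gamma(\beta)$ for every host $\gamma$.

A partition without j-envy is *j-envy-free*. Adding the same constant to every valuation does not change who has j-envy for whom.

In the *underlying graph*, $\alpha$ and $\beta$ are adjacent if $v_\alpha(\beta)\ne0$ or $v_\beta(\alpha)\ne0$. Degrees, neighbours and independent sets of agents refer to this graph. Throughout, $\Delta$ is an upper bound on its maximum degree, and $[q]=\{1,\dots,q\}$.

For $k=3$ we measure unavoidable j-envy in a game $\Gamma$ in three ways:

- $\operatorname{envious}(\Gamma)$ is the minimum, over all partitions, of the number of agents who have j-envy;
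- $\operatorname{envied}(\Gamma)$ is the minimum, over all partitions, of the number of agents for whom somebody has j-envy;
- $\operatorname{del}(\Gamma)$ is the minimum number of agents whose deletion leaves a possibly empty game with a j-envy-free partition.

Deleting every triple that contains a j-envious agent removes all j-envy. So does deleting every triple that contains a j-envied agent. Hence
$$\operatorname{del}(\Gamma)\le 3\min\{\operatorname{envious}(\Gamma),\operatorname{envied}(\Gamma)\}.\tag{1}$$

We use the following result as a black box.

**Theorem 1.1** (McKay, Cseh and Manlove [11, Section 4.3])**.** *For symmetric games with valuations in $\{0,\dots,6\}$, it is NP-complete to decide whether a j-envy-free partition into triples exists. Some such game with $12$ agents has no j-envy-free partition into triples.*

### 1.3 Our contribution

Table 1 summarises our results on the degree. The positive results allow arbitrary valuations, including negative and asymmetric ones. For triples, the negative results hold for symmetric valuations in $\{0,\dots,17\}$. For general $k$, our counterexamples have bounded non-negative valuations but are not symmetric.

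| coalition size | degree bound | result | shown in |
|---|---|---|---|
| $3$ | $\Delta<\sqrt n$ | a j-envy-free partition exists and can be found in polynomial time | Thm. 2.3 |
| $3$ | $\Delta=7\sqrt n$ | one may not exist, and deciding is NP-complete | Thm. 2.7 |
| $3$ | $\Delta=\sqrt{\lambda n}$, $\lambda\ge C$ | the worst case of each measure lies between $cn^{1-C/\lambda}$ and $Cn^{1-c/\lambda}$ | Thm. 3.6 |
| fixed $k$ | $\Delta=c_kn^{(k-2)/(k-1)}$ | one exists and can be found in polynomial time | Thm. 2.3 |
| fixed $k$ | $\Delta=C_kn^{(k-2)/(k-1)}$ | one may not exist, and deciding is as hard as with unrestricted degree | Thm. 2.7 |

*Table 1. Here $c,C>0$ are absolute constants and $c_k,C_k>0$ depend only on $k$. The non-existence results and lower bounds are for sufficiently large $n$.*

The third row is our main result. We also show that, when the degree is unrestricted, it is NP-hard to distinguish games in which all three measures are $0$ from games in which all three are at least $n^{1-\varepsilon}$ (Theorem 3.7).

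#### 1.3.1 Structure of the paper

Section 2 determines the order of the existence threshold for every fixed $k$. Section 3 specialises to triples and bounds the amount of unavoidable j-envy above that threshold. Section 4 gives some open problems.

### 1.4 Related work

#### 1.4.1 Envy and stability in coalition formation

The closest work is [11]. Besides Theorem 1.1, it shows that binary valuations guarantee a j-envy-free partition into triples, and that existence is NP-complete for asymmetric valuations in $\{0,1,2\}$. It does not study degree restrictions for j-envy, or the number of agents affected. Barrot and Yokoo [3] study justified envy-freeness in combination with stability when coalition sizes are unrestricted.

Li et al. [10] and Deligkas et al. [6] consider relaxations of envy-freeness for balanced partitions of a friendship graph. Shah and Viswanathan [12] give bounds for that model in terms of the maximum degree. These papers limit how much an envious agent would gain, and do not ask whether the hosts would consent.

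For pairs, Abraham, Biró and Manlove [1] show that the minimum number of blocking pairs in a roommates instance is hard to approximate. Theorem 3.7 is in the same spirit.

#### 1.4.2 Techniques

We use the Hajnal–Szemerédi theorem [7] and an exchange argument of Daykin and Häggkvist [5]. One step of Lemma 3.2 finds a triangle factor in a random subgraph of a dense graph. Allen et al. [2] prove a much sharper theorem of this kind, but an elementary argument suffices here. The small counterexample in Lemma 2.6 extends the six-agent example of [11], and uses the "undesired guest" idea found in [4].

## 2 Existence of justified envy-free partitions

In this section $k\ge3$ is fixed. Section 2.1 proves existence for small degree. Section 2.2 shows that a constant-factor increase in the degree allows any game to be simulated.

### 2.1 Maximum degree below the threshold

Let $T$ be an independent coalition. A *rival* of $T$ is an agent adjacent to at least $k-1$ members of $T$.

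**Observation 2.1.** *In any partition, an agent with j-envy for a member of an independent coalition $T$ is a rival of $T$.*

Indeed, each host values the envied agent at $0$, so it must value the envious agent positively.

Split $N$ into classes $V_1,\dots,V_k$ of size $n$. A *transversal* is a coalition with one agent from each class. The next lemma is essentially the argument of [5], with a count of the coalitions changed.

**Lemma 2.2.** *Let $n\ge k$. Suppose some transversals are forbidden, and every agent lies in fewer than $(n-1)(n-2)\cdots(n-k+1)/k$ of them. A partition into transversals, at most $r$ of which are forbidden, can be turned into one with no forbidden transversal by replacing at most $kr$ coalitions. This takes polynomial time.*

*Proof.* Let $T_0$ be a forbidden coalition of the partition. Choose a uniformly random sequence $T_1,\dots,T_{k-1}$ of distinct other coalitions. For $0\le a<k$, form $T'_a$ by taking, for each $j$, the member of $V_j$ in $T_{(a+j)\bmod k}$. These $k$ transversals partition $T_0\cup\dots\cup T_{k-1}$.

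For each $a$, the transversal $T'_a$ contains a fixed agent of $T_0$, and different sequences give different transversals $T'_a$. So $T'_a$ is forbidden with probability less than $1/k$. Some sequence therefore makes none of the $T'_a$ forbidden, and exhaustive search finds it in polynomial time. The replacement reduces the number of forbidden coalitions, so at most $r$ such steps are needed. ∎

**Theorem 2.3.** *For arbitrary valuations, a j-envy-free partition exists and can be found in polynomial time in each of the following cases:*

1. *$k=3$ and $\Delta<\sqrt n$;*
2. *$k\ge3$ is fixed and $\Delta\le c_kn^{(k-2)/(k-1)}$, where $c_k=k^{-3}2^{-k}$.*

*Proof.* By Observation 2.1, it suffices to find a partition into independent coalitions without rivals.

For the first case, join two agents if their distance in the underlying graph is at most $2$. The resulting graph has maximum degree at most $\Delta^2<n$. The Hajnal–Szemerédi theorem [7] states that a graph of maximum degree less than $n$ has a proper $n$-colouring whose class sizes differ by at most one. Such a colouring can be found in polynomial time [9]. Its classes are the required triples.

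For the second case, we may assume $\Delta\ge1$, which implies $n\ge2k$. Forbid every transversal that contains an edge or has a rival, and fix an agent $\alpha$.

For each pair of classes, at most $\Delta n^{k-2}$ transversals through $\alpha$ have an edge between those classes. For each choice of $k-1$ classes, at most $n\Delta^{k-1}$ transversals through $\alpha$ have a common neighbour of their members in those classes. To see this, note that once one of these $k-1$ members is known, there are at most $\Delta$ choices for the common neighbour and $\Delta^{k-2}$ for the other members.

Thus the number of forbidden transversals through $\alpha$ is at most
$$\binom k2\Delta n^{k-2}+kn\Delta^{k-1}\le k^2c_kn^{k-1}<\frac{(n/2)^{k-1}}k .$$
Since $n\ge2k$, Lemma 2.2 applies. ∎

### 2.2 Maximum degree at the threshold

We describe a reduction that embeds an arbitrary game in a sparse one. Adding isolated agents would not work, because they can be used to separate the original agents, as in Theorem 2.3. We prevent this with *guards*, who have j-envy whenever such a separation is attempted.

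Let $\Gamma_0$ have agent set $K$ and valuations $w_\alpha(\beta)\in\{0,\dots,W\}$, where $h=|K|$ is divisible by $k$. Choose an integer $q\ge h$ and put $b=(k-2)W+k+2$. The new game $\Gamma$ has three kinds of agent.

- The *core agents* are the members of $K$.
- There are $k$ *guards* of each *type* $a\in[q]^{k-2}$.
- The *bystanders* form groups $P_1,\dots,P_q$. Each group has between $k$ and $kq^{k-2}$ members, and the total number of bystanders is divisible by $k$.

Between core agents, set $v_\alpha(\beta)=b+w_\alpha(\beta)$. All other valuations are symmetric, with the following values:

- $k+1$ between a core agent and a guard;
- $2$ between two guards;
- $1$ between a guard of type $a$ and a bystander in $P_{a_1}\cup\dots\cup P_{a_{k-2}}$;
- $0$ in every other case.

The construction preserves symmetry. Its maximum degree is at most
$$h+k(k-1)q^{k-2}.\tag{2}$$

We prove the two directions of the reduction separately.

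**Lemma 2.4.** *If $\Gamma_0$ has a j-envy-free partition then so does $\Gamma$.*

*Proof.* Use the given partition on $K$. Partition the guards among themselves and the bystanders among themselves.

There is no j-envy between core agents. Every core agent prefers every other core agent to every non-core agent, so there is no j-envy in either direction between a core agent and a non-core agent.

A guard has utility $2(k-1)$, which it cannot exceed with non-core hosts. Finally, no guard prefers a bystander to a guard, and no bystander prefers one bystander to another. So no bystander has j-envy. ∎

**Lemma 2.5.** *If $\Gamma$ has a j-envy-free partition then so does $\Gamma_0$.*

*Proof.* Fix a j-envy-free partition of $\Gamma$. A coalition is *mixed* if it contains both a core agent and a non-core agent. A guard is *free* if its coalition contains no core agent. We first establish the following claim.

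$(*)$ *If a mixed coalition $T$ contains a bystander $\beta$, then no free guard is adjacent to all the bystanders in $T\setminus\{\beta\}$.*

Such a guard has utility at most $2(k-1)$. By replacing $\beta$ it would obtain at least $(k+1)+(k-2)=2k-1$. A core host values it at $k+1$ and $\beta$ at $0$. A guard host values it at $2$ and $\beta$ at most $1$. A bystander host values it at $1$ and $\beta$ at $0$. The guard would thus have j-envy for $\beta$, which proves $(*)$.

Next, no mixed coalition $T$ contains both a guard and a bystander $\beta$. Otherwise $T\setminus\{\beta\}$ contains at most $k-3$ bystanders, so the guards of at least $q$ types are adjacent to all of them. At most $(k-1)h<kq$ guards are not free, so one of these guards contradicts $(*)$.

Also, at most one mixed coalition contains no bystander. Suppose $T$ and $T'$ are two such coalitions, with $s$ and $s'$ core agents respectively, where $1\le s\le s'\le k-1$. Put $d=b-(k+1)=(k-2)W+1$. A core agent $\alpha\in T$ has utility at most
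$$(k-1)(k+1)+(s-1)(d+W).$$
Replacing a guard in $T'$ gives it at least $(k-1)(k+1)+s'd$. The gain is at least $d-(s-1)W\ge1$. Every host prefers $\alpha$ to the replaced guard, so $\alpha$ has j-envy, a contradiction.

It follows that all guards who are not free lie in a single coalition, so there are at most $k-1$ of them. Every type therefore has a free guard. In $(*)$, the set $T\setminus\{\beta\}$ contains at most $k-2$ bystanders, and the guards of some type are adjacent to all of them. Hence no mixed coalition contains a bystander.

There is thus at most one mixed coalition. Since $k$ divides $h$, there is none. The partition restricts to a partition of $K$, which is j-envy-free in $\Gamma_0$. ∎

To apply the reduction we need a counterexample for each $k$.

**Lemma 2.6.** *Some game with $2k$ agents and valuations in $\{0,1,2\}$ has no j-envy-free partition.*

*Proof.* Place $2k-1$ agents on a directed cycle. Each values its successor at $2$ and the other agents on the cycle at $1$. Add a guest, with all valuations to and from it equal to $0$.

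In any partition, the coalition without the guest contains an agent whose successor is in the other coalition. Replacing the guest would raise this agent's utility from $k-1$ to $k$, and every host prefers it to the guest. ∎

**Theorem 2.7.** *Fix $k\ge3$, and consider games of maximum degree at most $(k^2-k+1)\,n^{(k-2)/(k-1)}$.*

1. *For every sufficiently large $n$, some such game with valuations in $\{0,\dots,3k\}$ has no j-envy-free partition.*
2. *The existence problem for arbitrary games reduces in polynomial time to the existence problem for these games.*
3. *For $k=3$, where the bound is $7\sqrt n$, the existence problem is NP-complete even for symmetric valuations in $\{0,\dots,17\}$. Counterexamples with such valuations exist for every sufficiently large $n$.*

*Proof.* For the first part, let $\Gamma_0$ be the game of Lemma 2.6, so that $b+W=3k$. Take $q=\lceil n^{1/(k-1)}\rceil$, and split $kn-h-kq^{k-2}$ bystanders into $q$ groups as evenly as possible. For large $n$ these choices are admissible and (2) gives the degree bound. Lemma 2.5 gives non-existence.

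For the second part, add a constant to make the input valuations non-negative. Take $q=h$ and give each group $kq^{k-2}$ members. Then $n\ge q^{k-1}$, and (2) is at most $(k^2-k+1)q^{k-2}$. Lemmas 2.4 and 2.5 show that the reduction is correct.

For the third part, apply these two constructions to the games of Theorem 1.1, for which $b+W=17$. The problem lies in NP because j-envy can be checked pair by pair. ∎

## 3 Unavoidable justified envy

From now on $k=3$, and we write $\lambda=\Delta^2/n$. Section 3.1 bounds the three measures from above. Section 3.2 gives a lower bound of the same form. Section 3.3 uses the same construction to prove inapproximability. We do not optimise the constants.

### 3.1 An upper bound for arbitrary valuations

Above the threshold, every independent triple may have rivals. We shall choose the triples so that their rivals all lie in one small set. We begin with a standard consequence of Hall's theorem.

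**Lemma 3.1.** *Let $s$ be sufficiently large. Consider a bipartite graph with sides of size $s$ and minimum degree at least $3s/4$. Retain its edges independently, each with probability at least $s^{-1/2}$. The retained edges contain a perfect matching with probability at least $1-e^{-\sqrt s/5}$.*

*Proof.* If there is no perfect matching, Hall's theorem gives two sets on opposite sides, of total size $s+1$, with no retained edge between them. Let the smaller have size $t$. The larger omits $t-1\le s/2$ vertices of its side, so the original graph has at least $ts/4$ edges between the sets. There are at most $2s^{2t}$ choices of the sets. The failure probability is therefore at most
$$2\sum_{t\ge1}\bigl(s^2e^{-\sqrt s/4}\bigr)^t\le e^{-\sqrt s/5}.\qquad∎$$

**Lemma 3.2.** *Let $n$ be sufficiently large and $1\le\lambda\le\ln n$. There is a partition into independent triples such that at most $4n^{1-1/(4400\lambda)}$ agents are a rival of any of its triples.*

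*Proof.* Call a pair of agents *heavy* if they are adjacent or have more than $100\lambda$ common neighbours. Otherwise call it *light*. At most $\Delta^2=\lambda n$ paths of length two start at any agent. Each agent therefore lies in at most $\Delta+n/100\le n/50$ heavy pairs.

Split $N$ into classes $V_1,V_2,V_3$ of size $n$, and forbid every transversal containing a heavy pair. Each agent lies in at most $n^2/25<(n-1)(n-2)/3$ forbidden transversals, so Lemma 2.2 applies. A transversal that is not forbidden is independent and has at most $300\lambda$ rivals.

*Forming blocks.* Put $s=\lfloor n^{1/10}\rfloor$. Order the three classes independently and uniformly at random. Use these orders to form $\lfloor n/s\rfloor$ disjoint *blocks*, each with $s$ agents from each class. A block is *good* if:

- (a) no agent of $N$ is adjacent to three members of the block;
- (b) each member forms a heavy pair with at most $s/20$ of the block's members in each of the other two classes.

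Three specified agents all lie in a given block with probability at most $(s/n)^3$. Hence (a) fails with probability at most
$$3n\cdot\frac{\Delta^3}{6}\cdot\Bigl(\frac sn\Bigr)^3\le\tfrac12\lambda^{3/2}n^{-1/5}.$$
By Hoeffding's inequality for sampling without replacement [8], (b) fails with probability at most $6s\exp(-2(0.03)^2s)$.

*Marking agents.* Independently of the blocks, mark each agent independently with probability $p=s^{-1/(400\lambda)}$. A pair is *covered* if it is light and all its common neighbours are marked. A triple is *covered* if its three pairs are. A covered transversal is not forbidden, and all its rivals are marked.

Each light pair is covered with probability at least $p^{100\lambda}=s^{-1/4}$. In a good block, (a) implies that distinct pairs have disjoint sets of common neighbours. So, once a good block is fixed, its light pairs are covered independently.

*Partitioning a good block.* Let $A_j$ be the part of the block in $V_j$. First apply Lemma 3.1 to the light pairs between $A_1$ and $A_2$, retaining those that are covered. Condition (b) supplies the minimum degree.

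Suppose this gives a perfect matching, chosen using only the status of the pairs between $A_1$ and $A_2$. Join a matched pair $\{\alpha,\beta\}$ to $\gamma\in A_3$ if $\{\alpha,\gamma\}$ and $\{\beta,\gamma\}$ are both light. By (b), this bipartite graph has minimum degree at least $9s/10$. Retain an edge if both of these pairs are covered. These events have probability at least $s^{-1/2}$, and they are independent of each other and of the first matching. Lemma 3.1 applies again.

Altogether, with probability at least $1-\lambda^{3/2}n^{-1/5}$, a given block can be partitioned into covered transversals.

*Completing the partition.* Use covered transversals in every block where this succeeds. Divide the remaining agents arbitrarily into $r$ transversals. Then
$$\mathbb E[r]\le s+\lambda^{3/2}n^{4/5}\le2\lambda^{3/2}n^{4/5}.$$
Lemma 2.2 now gives a partition with no forbidden triple, in which at most $4r$ triples are not covered. Every rival is either marked or a rival of one of these triples. The expected number of rivals is thus at most
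$$3np+1200\lambda\,\mathbb E[r]\le 3n^{1-1/(4400\lambda)}+2400\lambda^{5/2}n^{4/5}\le4n^{1-1/(4400\lambda)}.$$
Here we used $s\ge n^{1/11}$ and $1\le\lambda\le\ln n$. Some outcome meets this bound. ∎

**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds whenever $\lambda=\Delta^2/n\ge1$. In every game $\Gamma$ with $3n$ agents and maximum degree at most $\Delta$, each of $\operatorname{envious}(\Gamma)$, $\operatorname{envied}(\Gamma)$ and $\operatorname{del}(\Gamma)$ is at most $Cn^{1-1/(4400\lambda)}$.*

*Proof.* If $n$ is bounded or $\lambda>\ln n$, the trivial bound $3n$ suffices. Otherwise let $\pi$ be the partition from Lemma 3.2, and let $R$ be its set of rivals. Observation 2.1 gives $\operatorname{envious}(\Gamma)\le|R|$, and (1) gives $\operatorname{del}(\Gamma)\le3|R|$.

We show that $\operatorname{envied}(\Gamma)\le9|R|$, for which we may assume $|R|\le n$. Take the agents of $R$ in turn. Each forms a triple with the two agents it values most among those outside $R$ that have not yet been taken. This disturbs at most $3|R|$ triples of $\pi$. Keep every undisturbed triple, and group the remaining agents arbitrarily.

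Suppose $\alpha$ has j-envy for a member of a kept triple. Then $\alpha\in R$ by Observation 2.1. But both hosts were available when $\alpha$ chose its partners, so $\alpha$ cannot gain by joining them. Hence only the at most $9|R|$ agents outside the kept triples can be j-envied. ∎

### 3.2 A lower bound for symmetric valuations

Many disjoint copies of a fixed counterexample do not give a lower bound, since Theorem 2.3 supplies a j-envy-free partition of their union. We shall link the copies so that mixing them creates new j-envy.

Let $\Gamma_0$ have $h$ agents, where $3$ divides $h$, and valuations $w_\alpha(\beta)\in\{0,\dots,W\}$. Let $B$ be a bipartite graph on $M$ vertices. The game $B[\Gamma_0]$ has a copy $K_x$ of the agents of $\Gamma_0$ for each vertex $x$ of $B$. Its valuations are:

- $W+2+w_\alpha(\beta)$ within a copy;
- $1$ between agents of $K_x$ and $K_y$ when $xy$ is an edge of $B$;
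- $0$ otherwise.

To adjust the number of agents, we also allow fewer than $h$ isolated agents to be added. Two distinct vertices on the same side of $B$ form a *one-sided pair*.

**Lemma 3.4.** *Suppose $\Gamma_0$ has no j-envy-free partition, but deleting a set $X$ from $B[\Gamma_0]$ leaves a game that has one. Then there is a set $S$ of at most $3h(|X|+1)$ vertices of $B$, and there are at least $(M-|S|)/(9h)$ disjoint one-sided pairs, such that every common neighbour of each of these pairs lies in $S$.*

*Proof.* Fix a j-envy-free partition of the remaining agents. A copy is *intact* if it avoids $X$. A remaining agent is a *stray* if it is not in an intact copy. There are at most $h(|X|+1)$ strays. An agent of an intact copy is *lonely* if its triple contains no other agent of that copy.

*First, no triple contains exactly two agents of an intact copy $K_x$, and $K_x$ has at least two lonely agents.*

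The set $K_x$ is not a union of triples, because $\Gamma_0$ has no j-envy-free partition. Since $3$ divides $h$, at least two triples meet $K_x$ without being contained in it. Suppose one of them is $\{\alpha,\alpha',\beta\}$ with $\alpha,\alpha'\in K_x$, and let $\gamma\in K_x$ belong to another. The utility of $\gamma$ is at most $(2W+2)+1$, whereas replacing $\beta$ gives it at least $2(W+2)$. Both hosts prefer $\gamma$ to $\beta$, a contradiction. Each of these triples therefore contains exactly one agent of $K_x$, as claimed.

Call a triple *scattered* if it contains a lonely agent and no stray. By the first claim, its members come from three different intact copies.

*Second, every scattered triple is independent.*

Suppose $\{\alpha,\beta,\gamma\}$ is scattered and $\alpha$ is adjacent to $\beta$. Since $B$ has no triangle, we may assume that $\gamma$ is not adjacent to $\alpha$. Let $\beta'\ne\beta$ be a lonely agent in the copy of $\beta$. Its utility is at most $2$, and replacing $\gamma$ gives it at least $W+3$. Agent $\alpha$ values $\beta'$ at $1$ and $\gamma$ at $0$. Agent $\beta$ values $\beta'$ at least $2$ and $\gamma$ at most $1$. So $\beta'$ has j-envy for $\gamma$, a contradiction.

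Let $S$ consist of the vertices $x$ such that $K_x$ is not intact or has an agent in a triple with a stray. Then
$$|S|\le|X|+2h(|X|+1)\le3h(|X|+1).$$
For each $z\notin S$, some agent of $K_z$ lies in a scattered triple and so has utility $0$.

Every scattered triple can be written as $\{\alpha,\beta,\gamma\}$, where $\alpha\in K_x$, $\beta\in K_y$ and $\{x,y\}$ is one-sided. Suppose $z\notin S$ is a common neighbour of $x$ and $y$, and take $\delta\in K_z$ with utility $0$. Then $\delta$ is adjacent to $\alpha$ and $\beta$, so it lies outside this independent triple and has j-envy for $\gamma$. Hence all common neighbours of $x$ and $y$ lie in $S$.

Finally, take a maximal family $F$ of scattered triples such that no copy meets two of them. The corresponding one-sided pairs are disjoint. The family meets $3|F|$ copies, and each of these shares a triple with at most $2h$ other copies. By maximality, this accounts for every $K_z$ with $z\notin S$. So $M-|S|\le3|F|(2h+1)\le9h|F|$. ∎

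We next construct sparse graphs $B$ in which such a set $S$ must be large.

**Lemma 3.5.** *Let $M$ be sufficiently large, let $\ell$ be an integer with $1\le\ell\le\log_2M$, and put $t=\lceil2M/\log_2M\rceil$. Some bipartite graph on $M$ vertices, with maximum degree at most $8\sqrt{\ell M}$, has the following property. If $S$ contains every common neighbour of each of $t$ disjoint one-sided pairs, then $|S|>\frac14M^{1-3/\ell}$.*

*Proof.* Take sides of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Put $q=\lfloor\sqrt{M/(2\ell)}\rfloor$, so that $M/4\le\ell q^2\le\lfloor M/2\rfloor$. On each side, assign the *labels* $(i,a,b)\in[\ell]\times[q]^2$ to distinct vertices.

Give every vertex $x$ an independent, uniformly random *word* $(x_1,\dots,x_\ell)\in[q]^\ell$. Join $x$ to the vertex labelled $(i,a,b)$ on the opposite side whenever $x_i\in\{a,b\}$.

A vertex receives at most $2\ell q\le2\sqrt{\ell M}$ edges from its word. If it has a label, the number of edges it receives from that label is binomial, with mean at most $(M+1)/q\le3\sqrt{\ell M}$. By the Chernoff bound, this number exceeds $6\sqrt{\ell M}$ with probability at most $e^{-\sqrt{\ell M}}$. So the degree bound fails with probability at most $Me^{-\sqrt M}$.

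Fix a set $S$ with $|S|\le\frac14M^{1-3/\ell}$ and a one-sided pair $\{x,y\}$. For each $i$, the vertex labelled $(i,x_i,y_i)$ on the opposite side is a common neighbour of $x$ and $y$. Let $s_i$ count the vertices of $S$ on that side whose label begins with $i$. By the AM–GM inequality, all $\ell$ of these common neighbours lie in $S$ with probability
$$\prod_{i=1}^{\ell}\frac{s_i}{q^2}\le\Bigl(\frac{|S|}{\ell q^2}\Bigr)^{\ell}\le M^{-3}.$$
This event depends only on the words of $x$ and $y$, so the events for disjoint pairs are independent.

There are at most $2^M$ choices of $S$ and at most $M^{2t}$ choices of the pairs. The required property thus fails with probability at most $2^MM^{2t}M^{-3t}\le2^{-M}$. The two failure probabilities sum to less than $1$. ∎

The main theorem now follows.

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $\Delta$ with $\Delta^2\ge Cn$. Let $f(n,\Delta)$ be the maximum of any one of $\operatorname{envious}$, $\operatorname{envied}$ and $\operatorname{del}$ over games with $3n$ agents and maximum degree at most $\Delta$. Then*
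$$c\,n^{1-Cn/\Delta^2}\ \le\ f(n,\Delta)\ \le\ C\,n^{1-cn/\Delta^2}.$$
*The lower bound holds even for symmetric games with valuations in $\{0,\dots,14\}$.*

*Moreover, for any function $\Delta=\Delta(n)$, we have $f(n,\Delta)=o(n)$ if and only if $\Delta=o(\sqrt{n\log n})$.*

*Proof.* The upper bound is Theorem 3.3. By (1), it suffices to prove the lower bound for $\operatorname{del}$. We may assume $\lambda\ge18000$.

Let $\Gamma_0$ be the counterexample of Theorem 1.1, so $h=12$ and $W=6$. Put
$$M=\lfloor n/4\rfloor,\qquad \ell=\min\{\lfloor\lambda/3000\rfloor,\lfloor\log_2M\rfloor\}\ge6.$$
Take $B$ from Lemma 3.5, and let $\Gamma$ be $B[\Gamma_0]$ with $3n-12M<12$ isolated agents added. This game is symmetric, with valuations in $\{0,\dots,14\}$. Its maximum degree is at most
$$12+96\sqrt{\ell M}\le54\sqrt{\ell n}\le\Delta.$$

Apply Lemma 3.4 to a deletion set $X$ of size $\operatorname{del}(\Gamma)$. If $|S|\le\frac14M^{1-3/\ell}$, it provides at least $M/144$ disjoint one-sided pairs. For large $n$ this is at least $t$, contradicting Lemma 3.5. Therefore
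$$36(|X|+1)\ge|S|>\tfrac14M^{1-3/\ell}.$$
Since $M^{1-3/\ell}\ge\sqrt M$, it follows that $|X|\ge M^{1-3/\ell}/200$ for large $n$.

If $\ell=\lfloor\log_2M\rfloor$ then $M^{-3/\ell}\ge2^{-6}$. Otherwise $\ell\ge\lambda/6000$, and $M^{-3/\ell}\ge n^{-18000/\lambda}$. As $M\ge n/5$, in both cases
$$\operatorname{del}(\Gamma)\ge\frac{n^{1-18000/\lambda}}{64000}.$$

For the last statement, if $\lambda=o(\log n)$ then Theorems 2.3 and 3.3 give $f=o(n)$. Otherwise $\lambda=\Omega(\log n)$ along a subsequence, and on that subsequence the lower bound is $\Omega(n)$. ∎

### 3.3 Inapproximability with unrestricted degree

Lemma 3.4 applies to any counterexample $\Gamma_0$, so it also amplifies the hardness result of [11].

**Theorem 3.7.** *Fix $\varepsilon>0$. For symmetric games with $3n$ agents and valuations in $\{0,\dots,14\}$, it is NP-hard to distinguish games with a j-envy-free partition into triples from games in which $\operatorname{envious}$, $\operatorname{envied}$ and $\operatorname{del}$ are all at least $n^{1-\varepsilon}$.*

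*Proof.* Let $\Gamma_0$ be an instance of the problem in Theorem 1.1, with $h\ge3$ agents. Fix an integer $a\ge4$ with $(a-4)/(a+1)\ge1-\varepsilon$. Let $B$ be the complete bipartite graph with $h^a$ vertices on each side. The game $\Gamma=B[\Gamma_0]$ has polynomial size, with $n\le h^{a+1}$.

If $\Gamma_0$ has a j-envy-free partition, use it in every copy. There is no j-envy across copies, because every host prefers agents of its own copy.

Otherwise, apply Lemma 3.4 to a minimum deletion set. Either $S$ contains all vertices of $B$, or it contains all $h^a$ common neighbours of some one-sided pair. In both cases $|S|\ge h^a$, so
$$\operatorname{del}(\Gamma)\ge h^{a-1}/3-1\ge h^{a-3}.$$
By (1), all three measures are at least $h^{a-4}\ge n^{1-\varepsilon}$. ∎

## 4 Conclusion

We have shown that, for triples, justified envy can first be forced at maximum degree of order $\sqrt n$. It can be forced on a constant fraction of the agents only from order $\sqrt{n\log n}$ onwards. Theorem 3.6 describes the transition between these two scales, up to constant factors and a constant in the exponent.

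Several questions remain. The existence threshold for triples lies between $\sqrt n$ and $7\sqrt n$, and we have not determined its leading constant. For $k\ge4$ we have found the order of the existence threshold, but we have no analogue of Theorem 3.6. Theorem 3.3 uses different partitions to limit the number of envious agents and the number of envied agents, and it is open whether one partition can always meet both bounds.

Finally, the partitions in Theorem 2.3 avoid justified envy by separating acquaintances, so every agent has utility $0$. It would be interesting to know how much welfare a j-envy-free partition can guarantee in a sparse game.
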